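# The Minimum Energy of High-Dimensional Over-the-Air Federated Regression with Large Local Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Power control for *over-the-air federated edge learning* (Air-FEEL) is usually designed by minimizing an upper bound on the error of gradient descent. This leaves open how much energy learning actually requires. We determine that energy for linear regression with a Gaussian prior and rotation-invariant features, where each device reuses a fixed dataset whose size can be comparable to the model dimension $q$. We let $q\to\infty$ with $K=o(q)$ devices, each of which has a vanishing total *signal-to-noise ratio* (SNR) on its own. We prove that reaching a fixed error $\varepsilon$ requires a cumulative coherent SNR of at least an explicit function $\mathcal E(\varepsilon)$. The bound covers all encoders, all local computation, any bandwidth and any number of feedback rounds. Uncoded transmission of local ridge-regression updates attains it as the number of rounds grows. A power policy that achieves this is proportional to the channel gain within a round and increases over the rounds. For Gaussian features with $\beta q$ samples per device, gradient-descent Air-FEEL needs strictly more energy under every power policy. Its optimized loss is a factor below $1+\min\{\beta,1/\beta\}$, and this bound is sharp.

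## I. Introduction

*Federated edge learning* (FEEL) trains a model on data that stay at wireless devices. Its main communication task is to add up local updates, and a *multiple access channel* (MAC) performs this addition by itself [3]. Air-FEEL exploits this fact by letting all devices send uncoded gradients simultaneously [4], [5]. The sum arrives distorted by fading and noise, so the accuracy of the model depends on how the devices spend their power.

Cao, Zhu, Xu and Cui [1] proposed choosing the powers of all devices in all rounds to optimize the final learning performance. They minimized a bound on the optimality gap and tested the resulting policy on ridge regression with Gaussian features, using the full local datasets in every round. They concluded that power is best spent early, whereas the bound in the journal version [2] gives more weight to late rounds. Both conclusions concern an upper bound for one algorithm. Neither identifies the best accuracy that a power budget permits.

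Exact limits are known when every device observes the unknown vector itself in white noise. Gastpar [6] proved that uncoded transmission is optimal for such a network at matched bandwidth. Oohama [7] solved the corresponding source coding problem, the quadratic Gaussian CEO problem. Energy–distortion tradeoffs for Gaussian sources were studied in [8]. For estimation and optimization over a MAC, the general lower bounds in [9], [10] leave at least logarithmic gaps. Lower bounds for distributed regression such as [11] do not identify the constant. Exact high-dimensional risks are available for particular schemes, such as one-shot averaging of ridge estimators over noiseless links [13].

Regression with large local datasets poses a difficulty that the sensor model lacks. Each device sees the model through its own ill-conditioned matrix, so local computation is useful, and its value changes as training proceeds. Moreover, the data are reused, so they become correlated with the feedback. We resolve this problem in the high-dimensional regime of Section II, with three results.

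- **A converse for all protocols.** Error $\varepsilon$ requires cumulative coherent SNR at least $\mathcal E(\varepsilon)$ (Theorem 1).
- **A matching scheme and power policy.** With $N$ rounds, uncoded local ridge updates come within an explicit factor $1+O(1/N)$ of the limit (Theorem 2 and Corollary 1).
- **The exact cost of sending gradients.** For Gaussian features, optimally controlled gradient descent always loses energy, but loses less than 3 dB (Corollary 2).

To our knowledge, no exact limit was known for this problem. The scheme combines known parts: proximal local updates [14], which were used over the air in [15], and successive refinement with feedback [16]. The converse borrows noise splitting, as used in [10], the separation of common and private information in [7], and the comparison of Fisher and mutual information in [12]. These tools alone give a bound that is not tight. The new step is a control variate that lowers the variance of a device's score while leaving its effect on the transcript essentially unchanged.

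## II. System Model

### A. Learning Model

The unknown model is $\theta\sim\mathcal N(0,I_q)$. Device $k\in\{1,\dots,K\}$ holds a dataset $\mathcal D_k=(X_k,y_k)$ of $D$ samples, where
$$y_k=X_k\theta+\sigma\xi_k,\qquad X_k\in\mathbb R^{D\times q},\qquad \xi_k\sim\mathcal N(0,I_D).$$
Here $\sigma>0$ is fixed, and $\theta$, the $X_k$ and the $\xi_k$ are independent. The datasets do not change during training. The error of an output $\hat w$ is
$$\operatorname{err}(\hat w)=\mathbb E\|\hat w-\theta\|^2/q .$$
For test features with covariance $I/q$, this is the excess mean squared prediction error. The local Hessian and the local score are
$$W_k=X_k^TX_k/\sigma^2,\qquad S_k=X_k^T\xi_k/\sigma .$$

### B. Basic Assumptions on the Learning Model

All limits are taken as $q\to\infty$.

**Assumption 1 (Features).** The $X_k$ are i.i.d., and $X_kO$ has the law of $X_k$ for every orthogonal $O$. Almost surely, $\|W_k\|_{\rm op}\le C_0$ and the spectral distribution of $W_k$ is within a deterministic Lévy distance $o(1)$ of a fixed law $\nu\ne\delta_0$.

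**Assumption 2 (Network size).** $K=o(q)$.

The main example is that of *Gaussian features*, where the entries of $X_k$ are i.i.d. $\mathcal N(0,1/q)$ and $D/q\to\beta\in(0,\infty)$. The spectral conditions then hold with probability $1-O(1/q)$, with $\nu$ a scaled Marchenko–Pastur law [18], [19]. Conditioning all $K$ devices on these events changes the joint law by $o(1)$ in total variation. Projecting the output onto the ball of radius $2\sqrt q$ costs $o(1)$ and makes the normalized squared error uniformly integrable. With this projection, all results below apply to Gaussian features.

For $J>0$, define
$$\kappa(J)=\int\frac{\lambda}{\lambda+J}\,d\nu(\lambda),\qquad s(J)=\frac{J\kappa(J)}{1-\kappa(J)}.$$
Thus $\kappa(J)$ is the fraction of a prior variance $1/J$ that one dataset removes. It is decreasing in $J$. The central quantity of this paper is
$$\mathcal E(\varepsilon)=\int_1^{1/\varepsilon}\frac{dJ}{J\kappa(J)}=\ln\frac1\varepsilon+\int_1^{1/\varepsilon}\frac{dJ}{s(J)}.\tag{1}$$

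We will use the variational formula
$$s(J)=\min_{\Omega:\ \int\Omega\,d\nu=0}\ \int\big[(1-\Omega(\lambda))^2\lambda+\Omega(\lambda)^2J\big]\,d\nu(\lambda).\tag{2}$$
Under the constraint, the integral equals $\int(1-\Omega)^2(\lambda+J)\,d\nu-J$. The Cauchy–Schwarz inequality then gives (2), with minimizer
$$\Omega_J(\lambda)=1-\frac{J+s(J)}{\lambda+J}.$$
By (2), the positive function $s$ is nondecreasing, concave and at most $\int\lambda\,d\nu$.

### C. Communication Model

In round $n\in\{1,\dots,N\}$, device $k$ sends a real vector $c_k^{(n)}$ and the server receives
$$r^{(n)}=\sum_kh_k^{(n)}c_k^{(n)}+z^{(n)},\qquad z^{(n)}\sim\mathcal N(0,N_0I).$$
As in [1], phases are compensated and the magnitudes $h_k^{(n)}\ge0$ are known. We treat them as deterministic. A *power policy* is an array $p_k^{(n)}\geq 0$, which may depend on the whole channel sequence. It imposes $\|c_k^{(n)}\|^2\le qp_k^{(n)}$ for every realization.

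A *protocol* may choose $c_k^{(n)}$ as any measurable function of $\mathcal D_k$, of $r^{(1)},\dots,r^{(n-1)}$ and of shared randomness. Its output is any function of the received signals and the shared randomness. The signal dimension and $N$ are arbitrary and may grow with $q$. Define
$$\alpha_k^{(n)}=h_k^{(n)}\sqrt{p_k^{(n)}/N_0},\qquad \rho^{(n)}=\Big(\sum_k\alpha_k^{(n)}\Big)^2,\qquad \rho=\sum_n\rho^{(n)}.$$
We call $\rho$ the *cumulative coherent SNR*.

**Assumption 3 (No dominant device).** $\max_k\sum_n(\alpha_k^{(n)})^2\to0$.

For identical devices, this says that $\rho=o(K^2)$.

## III. Fundamental Limit under Arbitrary Power Control

**Theorem 1 (Converse).** Let Assumptions 1–3 hold and fix $\varepsilon\in(0,1)$. Every sequence of protocols with $\limsup\operatorname{err}(\hat w)\le\varepsilon$ satisfies
$$\liminf\rho\ \ge\ \mathcal E(\varepsilon).$$

*Proof.* Passing to a subsequence, we may assume that $\rho$ converges to its lower limit and that this limit is finite. We fix the shared randomness at a value that does not increase the error. Constants $C$ may depend on $\nu$, $C_0$, $\sup\rho$, $\varepsilon$ and the grid chosen in Step 4. They do not depend on $q$, $K$, $N$ or the parameters $\delta$ and $L$ introduced there.

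**Step 1: Splitting the channel.** Omit the pairs $(k,n)$ with $\alpha_k^{(n)}=0$, and put $\pi_{k,n}=\alpha_k^{(n)}/\sqrt{\rho^{(n)}}$. Give the server the separate observations
$$Y_{k,n}=\phi_{k,n}+Z_{k,n},\qquad \phi_{k,n}=h_k^{(n)}c_k^{(n)}/\sqrt{N_0\pi_{k,n}},$$
where the $Z_{k,n}$ are independent standard Gaussian vectors. The server can reproduce the original channel as $r^{(n)}=\sum_k\sqrt{N_0\pi_{k,n}}\,Y_{k,n}$.

Let $H_n$ collect the observations made before round $n$, and put $H=H_{N+1}$. We may take $\hat w=\mathbb E[\theta\mid H]$, so that $\operatorname{err}(\hat w)\le1$.

The energy of device $k$ in the new channel obeys
$$\sum_n\|\phi_{k,n}\|^2\le B_k:=q\sum_n\alpha_k^{(n)}\sqrt{\rho^{(n)}},\qquad \sum_kB_k=q\rho .$$
Put $b_k=1+B_k$. By Cauchy–Schwarz and Assumptions 2 and 3,
$$\sum_kb_k\le Cq,\qquad \max_kb_k=o(q).\tag{3}$$

Let $\mathcal F_n=\sigma(\theta,H_n)$. Write $\mathbb E_n$ for the corresponding conditional expectation, and put $\bar{\mathbb E}=\mathbb E_{N+1}$. The likelihood of $H_n$ given the data is a product with one factor per device. Hence the pairs $(\mathcal D_k,Y_{k,n})$ are independent over $k$ given $\mathcal F_n$. This has a consequence that we use repeatedly.

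> **(O)** For integrable functions $F_k(\theta,\mathcal D_k)$, the increment $\mathbb E_{n+1}F_k-\mathbb E_nF_k$ is determined by $\mathcal F_n$ and $Y_{k,n}$. Given $\mathcal F_n$, these increments are centered and independent over $k$.

Let $R_k$ be the relative entropy of the law of $\mathcal D_k$ given $(\theta,H)$ with respect to its law given $\theta$. A Gaussian channel carries at most half its input energy in nats, also with feedback. The chain rule therefore gives
$$\frac{q\rho}2\ge I(\theta,\mathcal D_1,\dots,\mathcal D_K;H)=I(\theta;H)+\sum_k\mathbb ER_k .$$
The Gaussian rate–distortion bound gives $I(\theta;H)\ge\frac q2(\ln\frac1\varepsilon-o(1))$. By (1), it remains to prove
$$\liminf\frac2q\sum_k\mathbb ER_k\ \ge\ \int_1^{1/\varepsilon}\frac{dJ}{s(J)}.\tag{4}$$

We also need the second moment of $R_k$. Let $\Lambda_k$ be the likelihood factor of device $k$ for the full transcript. Let $\mathcal D_k'$ be a fresh dataset drawn given $\theta$. Jensen's inequality gives $R_k\le\bar{\mathbb E}\ln[\Lambda_k(\mathcal D_k)/\Lambda_k(\mathcal D'_k)]$. The logarithm equals
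$$\sum_n\Big(\langle e_n,Z_{k,n}\rangle+\tfrac12\|e_n\|^2\Big),\qquad e_n=\phi_{k,n}(\mathcal D_k,H_n)-\phi_{k,n}(\mathcal D_k',H_n).$$
The inner products are martingale increments, and $\sum_n\|e_n\|^2\le4B_k$. Thus
$$\|R_k\|_{L^2}\le2\sqrt{B_k}+2B_k\le3b_k.\tag{5}$$

**Step 2: What the transcript reveals about one device.** Let $A$ be a bounded spectral function of $W_k$, where the function may also depend on the spectrum of $W_k$. Let $A^\circ=A-(\operatorname{tr}A/q)I$. We claim that
$$\|\bar{\mathbb E}[AS_k]\|^2\le CR_k,\qquad \|\bar{\mathbb E}A^\circ\|_F^2\le CR_k/q,\tag{6}$$
$$\sqrt q\,\|\bar{\mathbb E}[A^\circ\otimes S_k]\|_F+\|\bar{\mathbb E}[S_kS_k^T-W_k]\|_F\le C(1+R_k),\tag{7}$$
$$\big|\bar{\mathbb E}[S_k^TAS_k-\operatorname{tr}(AW_k)]\big|\le C\big(\sqrt{qR_k}+R_k\big).\tag{8}$$

Each bound follows from the entropy inequality
$$\bar{\mathbb E}F\le R_k+\ln\mathbb E_1e^F,\tag{9}$$
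applied to a multiple of a linear functional of the quantity concerned. The required exponential moments are as follows.

- Given $X_k$, the vector $AS_k$ is centered Gaussian with covariance at most $CI$. This gives the first bound in (6).
- Given the spectrum, $A^\circ$ has the law of $O^T\Sigma O$, with $\Sigma$ diagonal, bounded and traceless and $O$ Haar on $SO(q)$. An $\ell$-Lipschitz function of $O$ in Frobenius norm is sub-Gaussian with variance proxy $C\ell^2/q$ [17, Ch. 5]. So $\langle T,A^\circ\rangle$ is centered with proxy $C\|T\|_F^2/q$. This gives the second bound in (6).
- For a unit tensor $T$ with matrix slices $T_i$, integrating over $\xi_k$ gives
$$\mathbb E_1e^{t\sqrt q\langle T,A^\circ\otimes S_k\rangle}\le\mathbb E_1\exp\Big(Ct^2q\sum_i\langle T_i,A^\circ\rangle^2\Big).$$
By Jensen's inequality with weights $\|T_i\|_F^2$ and the previous item, this is at most $2$ for a small constant $t$. This bounds the first term in (7).
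- Given $X_k$, the remaining quantities are centered Gaussian quadratic forms. They satisfy $\ln\mathbb Ee^{t(\xi^TG\xi-\operatorname{tr}G)}\le Ct^2\|G\|_F^2$ whenever $|t|\,\|G\|_{\rm op}\le1/4$. We have $\|G\|_F\le C$ in (7). In (8) we have $\|G\|_F^2\le Cq$ and $\|G\|_{\rm op}\le C$.

**Step 3: The posterior score.** Define the martingale
$$\psi_n=-\nabla_\theta\ln p(\theta\mid H_n)=\theta-\sum_k\mathbb E_nS_k,$$
and put $\iota_n=\|\psi_n\|^2/q$ and $f_{k,n}=\mathbb E_{n+1}S_k-\mathbb E_nS_k$. By (O), (3), (5) and (6),
$$\mathbb E\|\psi_{N+1}-\psi_1\|^2=\sum_{k,n}\mathbb E\|f_{k,n}\|^2\le Cq.\tag{10}$$

For fixed $H$, each $\Lambda_k$ lies between two positive constants. This justifies the differentiations and integrations by parts below. Writing $\psi=\psi_{N+1}$, we have
$$\nabla\psi=I+\sum_k\big(\bar{\mathbb E}W_k-\operatorname{Cov}(S_k\mid\theta,H)\big)\preceq CK\,I.$$
Let $v(\theta,H)$ be a vector field that is smooth in $\theta$, with bounded derivatives for each $H$. Two integrations by parts give
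$$\mathbb E\big(\langle v,\psi\rangle-\operatorname{div}v\big)^2=\mathbb E\big[\operatorname{tr}((\nabla v)^2)+v^T(\nabla\psi)v\big]\le\mathbb E\|\nabla v\|_F^2+CK\,\mathbb E\|v\|^2.\tag{11}$$
We now establish three facts.

*(a) A small error forces a large score.* Take $v=\theta-\hat w$ in (11). The right side is at most $q+CKq=o(q^2)$, so $\langle\theta-\hat w,\psi\rangle/q\to1$ in probability. With $x=\|\theta-\hat w\|^2/q$, Cauchy–Schwarz yields
$$\iota_{N+1}\,x\ge1-o_P(1).\tag{12}$$

*(b) Traceless corrections are invisible.* For fixed $J$, put $\Omega_{k,J}=\Omega_J(W_k)^\circ$ and define the martingales
$$M_{k,n}=\mathbb E_n\Omega_{k,J},\qquad T_{k,n}=\mathbb E_n\Big[\Omega_{k,J}\Big(\theta-\sum_iS_i\Big)\Big].$$
The derivative of $M_{k,N+1}$ in $\theta$ is the conditional covariance tensor of $\Omega_{k,J}$ and $S_k$. By (6) and (7), its norm is at most $C(1+R_k)/\sqrt q$. By conditional independence of the devices, each entry of $T_{k,N+1}$ equals $\langle v,\psi\rangle-\operatorname{div}v$, where $v$ is the corresponding row of $M_{k,N+1}$. Summing (11) over rows and devices gives
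$$\sum_k\mathbb E\|T_{k,N+1}\|^2\le\frac Cq\sum_k(b_k^2+Kb_k)=o(q).\tag{13}$$

*(c) No single direction dominates.* Let $Q_n=\sum_k\mathbb E_n[S_kS_k^T]$. By (O), the matrices $\bar{\mathbb E}[S_kS_k^T-W_k]$ are orthogonal in $L^2$. Since $Q_n$ is a martingale, (5) and (7) give, for every stopping time $\tau$,
$$\mathbb E\|Q_\tau\|_{\rm op}\le\mathbb E\|Q_{N+1}\|_{\rm op}\le CK+C\Big(\sum_kb_k^2\Big)^{1/2}=o(q).\tag{14}$$

**Step 4: A potential function.** Let
$$U_\infty(\iota)=\int_1^\iota\frac{dJ}{s(\max\{J,1\})}.$$
Since $s(J)/J$ is nonincreasing, $x\mapsto U_\infty(1/x)$ is convex and decreasing. Let $t(x)$ be its tangent line at $\varepsilon$. Since $s$ is bounded, we can choose $J_*>1$ with $U_\infty(J_*)\ge t(0)$.

Take a finite grid in $[1,J_*]$ containing both endpoints. For $\iota\le J_*$, let $j(\iota)$ be the smallest grid point that is at least $\iota$, and put $\omega(\iota)=1/s(j(\iota))$. For $\iota>J_*$, put $j(\iota)=J_*$ and $\omega(\iota)=0$.

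The function $U(\iota)=\int_1^\iota\omega$ is bounded, Lipschitz, nondecreasing and concave on $[0,\infty)$, and it is constant beyond $J_*$. Given $\delta_1>0$, a sufficiently fine grid ensures $U(1/x)\ge t(x)-\delta_1$ for all $x>0$. By (12) and $\limsup\mathbb Ex\le\varepsilon$,
$$\mathbb EU(\iota_{N+1})\ge U_\infty(1/\varepsilon)-\delta_1-o(1).\tag{15}$$

Next we group the rounds into a bounded number of epochs. Fix $\delta>0$ and an integer $L$, and set $\tau_1=1$. Let $\tau_{l+1}$ be the first $n>\tau_l$ with $\|\psi_n-\psi_{\tau_l}\|>\delta\sqrt q$, or $N+1$ if there is none. By (10),
$$\Pr(\tau_{L+1}<N+1)\le C/(L\delta^2).$$
For $l\le L$, put $\omega_l=\omega(\iota_{\tau_l})$, $j_l=j(\iota_{\tau_l})$ and
$$g_{k,l}=\sum_{\tau_l\le n<\tau_{l+1}}f_{k,n},\qquad V=\sum_k\sum_{l\le L}\mathbb E\big[\omega_l\|g_{k,l}\|^2\big]\le Cq.$$

Concavity of $U$ and (O) give
$$\mathbb EU(\iota_{\tau_{L+1}})-\mathbb EU(\iota_1)\le\sum_{l\le L}\mathbb E\big[\omega_l(\iota_{\tau_{l+1}}-\iota_{\tau_l})\big]=V/q.$$
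Since $\iota_1\to1$ in probability and $U(1)=0$, (15) implies
$$V/q\ \ge\ U_\infty(1/\varepsilon)-\delta_1-C/(L\delta^2)-o(1).\tag{16}$$

**Step 5: The control variate.** Define the modified score
$$u_{k,l}=S_k+\Omega_{k,j_l}(\psi_{\tau_l}-S_k).$$
We show that
$$\sum_{k,l}\mathbb E\big[\omega_l\langle g_{k,l},u_{k,l}\rangle\big]\ge V-C\delta q-o(q).\tag{17}$$
The term $S_k$ contributes exactly $V$, so it suffices to bound the correction.

Fix a grid point $J$, and let $\Delta M_{k,n}$ and $\Delta T_{k,n}$ be the increments from $n$ to $n+1$ of the martingales in Step 3(b). Conditional independence gives
$$T_{k,n+1}=M_{k,n+1}\Big(\psi_n+\mathbb E_nS_k-\sum_{i\ne k}f_{i,n}\Big)-\mathbb E_{n+1}[\Omega_{k,J}S_k].$$
Take the inner product with $f_{k,n}$ and apply $\mathbb E_n$. The terms with $i\ne k$ vanish by (O), and $f_{k,n}$ is centered. Hence, on the $\mathcal F_n$-measurable event $\{\tau_l\le n<\tau_{l+1},\ j_l=J\}$,
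$$\mathbb E_n\big\langle f_{k,n},\Omega_{k,J}(\psi_{\tau_l}-S_k)\big\rangle=\mathbb E_n\big\langle f_{k,n},\ \Delta T_{k,n}-\Delta M_{k,n}(\psi_n-\psi_{\tau_l}+\mathbb E_nS_k)\big\rangle.\tag{18}$$
On this event, $\|\psi_n-\psi_{\tau_l}\|\le\delta\sqrt q$.

By (13) and (6),
$$\sum_{k,n}\mathbb E\|\Delta T_{k,n}\|^2=o(q),\qquad \sum_{k,n}\mathbb E\|\Delta M_{k,n}\|_F^2\le C.$$
For the last term in (18), bound $\|\mathbb E_nS_k\|^2$ by its running maximum and sum by parts. Doob's $L^4$ inequality, (5) and (6) then give
$$\sum_n\mathbb E\big[\|\Delta M_{k,n}\|_F^2\|\mathbb E_nS_k\|^2\big]\le\mathbb E\Big[\|M_{k,N+1}\|_F^2\max_n\|\mathbb E_nS_k\|^2\Big]\le Cb_k^2/q.$$
The sum of these bounds over $k$ is $o(q)$.

Multiply (18) by $\omega_l$ and by the indicator of its event, and sum over $k$, $n$, $l$ and $J$. Each $n$ belongs to at most one epoch. By Cauchy–Schwarz and (10), the expected total is at most $C\delta q+o(q)$ in absolute value. This proves (17).

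**Step 6: A sharp entropy inequality.** We first record an elementary bound. If $O$ is Haar on the orthogonal group of $\mathbb R^d$ and $G$ has rank at most $L<d$, then
$$\mathbb Ee^{\operatorname{tr}(OG)}\le\exp\frac{\|G\|_F^2}{2(d-L)}.\tag{19}$$
To see this, take a singular value decomposition of $G$ and reveal the images of its left singular vectors one at a time. Each image is conditionally uniform on the unit sphere of a subspace of dimension $d'\ge d-L$. Such a vector is centered and sub-Gaussian with proxy $1/d'$, which gives (19).

Now condition on $(\theta,H)$. Let $P$ project onto the orthogonal complement of $\psi_{\tau_1},\dots,\psi_{\tau_L}$, and put
$$G_k=\sum_{l\le L}\omega_l\,u_{k,l}\,g_{k,l}^T .$$
We regard $G_k$ as a function of $(X_k,\xi_k)$, holding all $(\theta,H)$-measurable quantities fixed.

Suppose that an orthogonal $O$ fixes every $\psi_{\tau_l}$. The map $X_k\mapsto X_kO^T$ preserves the law of $(X_k,\xi_k)$ given $\theta$. It sends $u_{k,l}$ to $Ou_{k,l}$, and hence $G_k$ to $OG_k$. Average over such $O$, apply (19) on the range of $P$, and then use (9). This yields
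$$R_k\ge\bar{\mathbb E}\Big[\operatorname{tr}(PG_k)-\frac{\|G_k\|_F^2}{2(q-2L)}\Big].\tag{20}$$

*The linear term.* We have $\sum_kg_{k,l}g_{k,l}^T\preceq2Q_{\tau_l}+2Q_{\tau_{l+1}}$, and $I-P$ has rank at most $L$. So (14) gives $\sum_k\mathbb E\|(I-P)g_{k,l}\|^2=o(q)$. When $\omega_l\ne0$ we have $\|\psi_{\tau_l}\|^2\le J_*q$, and (6) gives $\|\bar{\mathbb E}u_{k,l}\|^2\le CR_k$. By Cauchy–Schwarz, dropping $P$ changes the summed linear term by $o(q)$. Thus (17) implies
$$\sum_k\mathbb E\operatorname{tr}(PG_k)\ge V-C\delta q-o(q).\tag{21}$$

*The quadratic term.* Expand
$$\|G_k\|_F^2=\sum_{l,m}\omega_l\omega_m\langle g_{k,l},g_{k,m}\rangle\langle u_{k,l},u_{k,m}\rangle,$$
and define
$$\chi_{lm}=\int\Big[(1-\Omega_{j_l})(1-\Omega_{j_m})\lambda+\Omega_{j_l}\Omega_{j_m}\frac{\langle\psi_{\tau_l},\psi_{\tau_m}\rangle}q\Big]d\nu .$$
The product $\langle u_{k,l},u_{k,m}\rangle$ consists of a quadratic form in $S_k$, two terms linear in $S_k$, and a bilinear form in $\psi_{\tau_l}$ and $\psi_{\tau_m}$. Apply (8) to the first and (6) to the others. Assumption 1 replaces normalized traces by integrals. When $\omega_l\omega_m\ne0$, we obtain
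$$\Big|\tfrac1q\bar{\mathbb E}\langle u_{k,l},u_{k,m}\rangle-\chi_{lm}\Big|\le C\big(\sqrt{R_k/q}+R_k/q\big)+o(1),$$
where the $o(1)$ is deterministic. Also $\|g_{k,l}\|_{L^4}^2\le Cb_k$ by (5) and (6). Hence, by (3), replacing $\langle u_{k,l},u_{k,m}\rangle/q$ by $\chi_{lm}$ changes $\sum_k\mathbb E\|G_k\|_F^2/q$ by $o(q)$.

After this replacement, a term with $l<m$ has mean zero. Indeed, $g_{k,m}$ is centered given $\mathcal F_{\tau_m}$, and all other factors are $\mathcal F_{\tau_m}$-measurable. For $l=m$ and $\omega_l\ne0$, formula (2) and $\iota_{\tau_l}\le j_l$ give $\chi_{ll}\le s(j_l)=1/\omega_l$. Therefore
$$\frac1q\sum_k\mathbb E\|G_k\|_F^2\le V+o(q).\tag{22}$$

Combining (20)–(22) gives $2\sum_k\mathbb ER_k\ge V-C\delta q-o(q)$. Insert (16), and let $q\to\infty$, $L\to\infty$, $\delta\to0$ and $\delta_1\to0$, in this order. This proves (4) and the theorem. ∎

**Remark 1.** The first term of (1) pays for information about the model. The second pays for information about the devices' own features and noise, which the server cannot avoid receiving. If $X_k=I$, then $s\equiv1/\sigma^2$, and $\mathcal E/2$ is the many-sensor CEO rate of [7].

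Without the control variate, the argument would replace $s(J)$ by the variance $\int\lambda\,d\nu$ of the raw score, in the manner of [12]. For Gaussian features with $\beta<1$ and $\sigma\to0$, that bound tends to $\ln(1/\varepsilon)$. The true limit tends to $\beta^{-1}\ln(1/\varepsilon)$.

## IV. Power Control Optimization

We now attain the limit with $q$ channel uses per round. It is convenient to analyze a family of schemes that also contains gradient descent. Choose a positive continuous function $a_n$ on $[0,C_0]$ and a step size $\eta_n$ for each round. Given limiting SNRs $\rho_n$, set $\varepsilon_1=1$ and
$$v_n=\int a_n^2\,(\lambda^2\varepsilon_n+\lambda)\,d\nu,\qquad \gamma_n=\sqrt{\frac{\rho_n}{v_n}}\int\lambda a_n\,d\nu,\qquad \varepsilon_{n+1}=(1-\eta_n\gamma_n)^2\varepsilon_n+\eta_n^2.\tag{23}$$
Let $\Pi$ denote projection onto the ball of radius $\sqrt q$.

**Algorithm 1.** Start from $w^{(1)}=0$. In round $n$:

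1. Device $k$ computes $\zeta_k=a_n(W_k)X_k^T(y_k-X_kw^{(n)})/(\sigma^2\sqrt{v_n})$.
2. It transmits $c_k^{(n)}=\sqrt{p_k^{(n)}}\,\Pi(\zeta_k)$.
3. The server broadcasts $w^{(n+1)}=w^{(n)}+\eta_nr^{(n)}/\sqrt{N_0}$.

The choice $a_n=1$ is the gradient-descent scheme of [1] on the squared loss, with $p_k^{(n)}$ measuring radiated power. The projection only enforces the energy constraint and is asymptotically negligible.

The choice $a_n(\lambda)=1/(\lambda+J_n)$, with $J_n=1/\varepsilon_n$, will be called the *ridge scheme*. In it, $\zeta_k$ is a multiple of the step from $w^{(n)}$ to
$$\arg\min_w\ \|y_k-X_kw\|^2/\sigma^2+J_n\|w-w^{(n)}\|^2 .$$

**Theorem 2 (Achievability).** Let Assumptions 1 and 3 hold, let $N$ be fixed, and let $\rho^{(n)}\to\rho_n<\infty$. Then $\operatorname{err}(w^{(n)})\to\varepsilon_n$ for every $n\le N+1$. For the ridge scheme with $\eta_n=\gamma_n/(J_n+\gamma_n^2)$, we have $J_{n+1}=J_n(1+\rho_n\kappa(J_n))$ and
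$$\mathcal E(\varepsilon_{N+1})\ \ge\ \sum_n\frac{\ln(1+\rho_n\kappa(J_n))}{\kappa(J_n)}\ \ge\ \sum_n\rho_n-\frac12\sum_n\rho_n^2\kappa(J_n).\tag{24}$$

*Proof.* Let $d_n=\theta-w^{(n)}$. Define a reference sequence by $\bar d_1=\theta$ and
$$\bar d_{n+1}=(1-\eta_n\gamma_n)\bar d_n-\eta_nz^{(n)}/\sqrt{N_0}.$$
Then $\bar d_n\sim\mathcal N(0,\varepsilon_nI)$, independently of all $(X_k,\xi_k)$. We show by induction that $\|d_n-\bar d_n\|_{L^2}=o(\sqrt q)$.

We have $\zeta_k=a_n(W_k)(W_kd_n+S_k)/\sqrt{v_n}$. Let $\bar\zeta_k$ be the same expression with $\bar d_n$ in place of $d_n$. The following estimates hold in $L^2$, uniformly in $k$.

The matrices are bounded and $\Pi$ is 1-Lipschitz, so $\Pi(\zeta_k)-\Pi(\bar\zeta_k)=o(\sqrt q)$. Given $X_k$, the vector $\bar\zeta_k$ is centered Gaussian with bounded covariance and trace $q(1+o(1))$. Hence $\Pi(\bar\zeta_k)-\bar\zeta_k=o(\sqrt q)$.

Given $\bar d_n$, the $\bar\zeta_k$ are independent. By rotation invariance, their mean is $(v_n^{-1/2}\int\lambda a_n\,d\nu+o(1))\bar d_n$. Since $\sum_k\alpha_k^{(n)}\to\sqrt{\rho_n}$ and $\sum_k(\alpha_k^{(n)})^2\to0$,
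$$\sum_k\alpha_k^{(n)}\Pi(\zeta_k)=\gamma_n\bar d_n+o(\sqrt q).$$
This completes the induction.

The stated $\eta_n$ minimizes $\varepsilon_{n+1}$ in (23) and gives $J_{n+1}=J_n+\gamma_n^2$. For the ridge scheme, $v_n=\kappa(J_n)/J_n$ and $\gamma_n^2=\rho_nJ_n\kappa(J_n)$. Since $\kappa$ decreases,
$$\int_{J_n}^{J_{n+1}}\frac{dJ}{J\kappa(J)}\ge\frac{\ln(J_{n+1}/J_n)}{\kappa(J_n)}.$$
Summing over $n$ and using $\ln(1+x)\ge x-x^2/2$ proves (24). ∎

**Remark 2.** Up to the quadratic term in (24), a power policy affects the optimal error only through $\rho$. Under the peak and average budgets of [1], power control therefore reduces, to this accuracy, to
$$\textbf{P1:}\quad\max_{p\ge0}\ \sum_n\Big(\sum_kh_k^{(n)}\sqrt{p_k^{(n)}}\Big)^2\quad\text{s.t.}\quad p_k^{(n)}\le\bar P_k,\quad\frac1N\sum_np_k^{(n)}\le\tilde P_k .$$
The objective is a sum of geometric means, so P1 is a convex program. The quadratic term carries the decreasing weight $\kappa(J_n)$, so a large burst of power is penalized less late in training than early.

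We can now determine the minimum total energy $E=q\sum_{k,n}p_k^{(n)}$. Suppose that, uniformly in $n$,
$$\frac1K\sum_k(h_k^{(n)})^2\to1,\qquad\frac1K\max_k(h_k^{(n)})^2\to0.\tag{25}$$
When $K\to\infty$, this holds for unit static gains. It also holds in probability for i.i.d. Rayleigh fading of unit power with $\ln N=o(K)$.

**Corollary 1 (Minimum energy).** Let Assumptions 1 and 2 and (25) hold, and fix $\varepsilon\in(0,1)$.

(a) All power policies and protocols with $\limsup\operatorname{err}(\hat w)\le\varepsilon$ satisfy
$$\liminf\frac{KE}{qN_0}\ge\mathcal E(\varepsilon).$$

(b) Fix $N$ and put $\mu=\varepsilon^{-1/N}$. Under the policy
$$p_k^{(n)}=N_0\,\frac{\mu-1}{\kappa(\mu^{n-1})}\cdot\frac{(h_k^{(n)})^2}{\big(\sum_i(h_i^{(n)})^2\big)^2},\tag{26}$$
the error of the ridge scheme tends to $\varepsilon$, and
$$\lim\frac{KE}{qN_0}\le\frac{\mu-1}{\ln\mu}\,\mathcal E(\varepsilon).$$

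The factor in (b) tends to $1$ as $N\to\infty$, so the constant in (a) is exact.

*Proof.* For (a), consider a subsequence on which $KE/(qN_0)$ is bounded. Then
$$\sum_n(\alpha_k^{(n)})^2\le\max_{k,n}(h_k^{(n)})^2\,\frac{E}{qN_0}\to0,$$
so Assumption 3 holds. Cauchy–Schwarz gives $\rho\le(1+o(1))KE/(qN_0)$, and Theorem 1 applies.

For (b), policy (26) gives $\rho^{(n)}=(\mu-1)/\kappa(\mu^{n-1})$ and $KE/(qN_0)\to\sum_n\rho^{(n)}$. Assumption 3 holds as in (a). Theorem 2 gives $J_n=\mu^{n-1}$. The first inequality in (24) then reads $\mathcal E(\varepsilon)\ge\frac{\ln\mu}{\mu-1}\sum_n\rho^{(n)}$. ∎

Policy (26) increases the total power from round to round and gives more power to stronger channels. Under (25), fading costs no energy, and the minimum energy per device falls as $1/K^2$.

Finally we compare with gradient descent. Let $m_i=\int\lambda^i\,d\nu$. Let $\mathcal E_{\rm gd}(\varepsilon)$ be the infimum of $\sum_n\rho_n$ over all $N$, all SNR sequences and all step sizes for which (23) with $a_n=1$ gives $\varepsilon_{N+1}\le\varepsilon$.

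**Corollary 2 (Cost of sending gradients).** For $\varepsilon\in(0,1)$,
$$\mathcal E_{\rm gd}(\varepsilon)=\frac{m_2}{m_1^2}\ln\frac1\varepsilon+\frac1{m_1}\Big(\frac1\varepsilon-1\Big).\tag{27}$$
For Gaussian features, $m_2/m_1^2=1+1/\beta$ and $1/m_1=\sigma^2/\beta$, and
$$\mathcal E(\varepsilon)=\Psi(\kappa(1/\varepsilon))-\Psi(\kappa(1)),\qquad\Psi(\kappa)=\frac1\kappa+\ln\Big(\frac1\kappa-1\Big)+\frac1\beta\ln\Big(\frac\beta\kappa-1\Big).\tag{28}$$
In this case,
$$1<\frac{\mathcal E_{\rm gd}(\varepsilon)}{\mathcal E(\varepsilon)}<1+\min\{\beta,1/\beta\},$$
and the ratio tends to the upper bound as $\sigma\to0$.

*Proof.* Put $c(J)=m_2/(m_1^2J)+1/m_1$. With $a_n=1$, (23) gives $J_{n+1}-J_n\le\rho_n/c(J_n)$, with equality for the best step size. Since $c$ decreases, $\rho_n\ge\int_{J_n}^{J_{n+1}}c(J)\,dJ$. Summing gives the lower bound in (27), and Riemann sums show that it is approached.

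For Gaussian features, $m_1=\beta/\sigma^2$ and $m_2=\beta(1+\beta)/\sigma^4$. The Marchenko–Pastur equation [20] says that $\kappa=\kappa(J)$ is the root in $(0,\min\{1,\beta\})$ of
$$\kappa+\beta/\kappa=1+\beta+\sigma^2J.$$
Equivalently, $\sigma^2J=(1-\kappa)(\beta-\kappa)/\kappa$. Changing variables from $J$ to $\kappa$ in (1) gives (28).

The ratio of the two integrands is
$$c(J)\,J\kappa=\frac{\kappa(1+\beta+\sigma^2J)}{\beta}=1+\frac{\kappa^2}{\beta}.$$
This lies strictly between $1$ and $1+\min\{\beta,1/\beta\}$. As $\sigma\to0$, $\kappa$ tends to $\min\{1,\beta\}$ uniformly on $[1,1/\varepsilon]$. ∎

## V. Numerical Examples

The following values are evaluations of (27) and (28), not simulations. They use Gaussian features with $\beta=1$ and the label noise $\sigma=0.2$ of [1].

| Target error $\varepsilon$ | Limit $\mathcal E$ | Gradient descent $\mathcal E_{\rm gd}$ | Loss |
|---|---|---|---|
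| $0.1$ | $3.37$ | $4.97$ | $1.7$ dB |
| $0.01$ | $10.78$ | $13.17$ | $0.9$ dB |

A moderate number of rounds suffices. For $\varepsilon=0.01$ and $N=30$, the factor in Corollary 1(b) is $1.081$. In the high-dimensional limit, policy (26) is then within $0.34$ dB of every protocol, whatever its bandwidth or number of rounds.

## VI. Conclusion

We determined the minimum energy for over-the-air linear regression with fixed local datasets, a Gaussian prior and rotation-invariant features, in the regime $1\ll K\ll q$ and at fixed target error. Uncoded local ridge updates attain this minimum as the number of rounds grows. For Gaussian features, all coding and local computation together save less than 3 dB over optimally controlled gradient descent. The full 3 dB is approached when each device has as many samples as parameters and the label noise is small.

For a prescribed finite number of rounds, our bounds differ by the factor in Corollary 1(b), and the exact optimum remains open. So do the cases of non-identically distributed devices and of $K$ comparable to or larger than $q$.
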